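# Bilinear Factorization for Robust Matrix Completion with an Optimal Rank–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust matrix completion is commonly posed as a convex problem with an $\ell_1$ loss and a trace norm penalty, and solved at scale by factorization. The suboptimality bound of Shang, Liu, Tong, Cheng and Cheng for such a method contains an uncontrolled multiplier residual and a rank term that grows with the dimensions. We give a method whose bound contains neither. Suppose that each row has at most $\Delta$ observed entries. Then $T$ iterations, each adding one column to the factors, give relative error $\tilde O(\Delta/T)$. This holds for all data, without incoherence, strict complementarity or a warm start. Earlier unconditional guarantees for rank-one methods decay as $T^{-1/2}$. With $|\Omega|$ observations, relative error $\epsilon$ costs $\tilde O(|\Omega|\Delta^2\epsilon^{-3/2})$ operations, whereas the best earlier nearly linear bound known to us scales as $\epsilon^{-7/2}$. For a prescribed rank $d\ge\Delta+2$, we attain an approximation ratio arbitrarily close to $\sqrt{d/(d-\Delta-1)}$, and we show that no method can guarantee less than $\sqrt{d/(d-\Delta+1)}$.

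**Keywords:** Robust matrix completion, Trace norm, Low-rank factorization, Matrix multiplicative weights

## 1. Introduction

Recovering a low-rank matrix from incomplete and grossly corrupted observations is a basic task in collaborative filtering, computer vision and statistics. The standard convex model for robust matrix completion (RMC) [1, 2] is
$$f^0=\min_{L\in\mathbb R^{m\times n}}f_\lambda(L),\qquad f_\lambda(L)=\|\mathcal P_\Omega(D-L)\|_1+\lambda\|L\|_*. \tag{1}$$
Here $\Omega$ is the set of observed positions, $\mathcal P_\Omega$ sets the other entries to zero, and $\lambda>0$. We write $L^0$ for a minimizer.

Proximal methods for (1) compute a large singular value decomposition (SVD) in every iteration. Shang et al. [1] avoid this by writing $L=UV^\top$ with $d$ columns, and their main theorem compares the value of their output with $f^0$. That theorem does not say how many columns or how many operations suffice for a given accuracy. Later methods give explicit rates. Those with rank-one steps converge at rate $T^{-1/2}$ [3]. The rate $1/T$ has required strict complementarity and a warm start [4], or steps whose rank grows like $\epsilon^{-2}$ [5].

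Throughout, $\Delta$ is the largest number of observed entries in a row. Columns may have any number of observations, and one may transpose the problem if that decreases $\Delta$. Our contributions are the following.

1. We give an algorithm that reaches expected objective value at most
$$f^0+\epsilon\lambda\|L^0\|_*+\delta\|\mathcal P_\Omega D\|_1$$
in $O(\Delta\epsilon^{-1}\log^3(2n/\epsilon\delta))$ rank-one iterations. The outliers enter only through the last error term, and $\delta$ enters the cost only through logarithms.
2. Its expected running time is $\tilde O(|\Omega|\Delta^2\epsilon^{-3/2})$, for every $\lambda$.
3. For a prescribed rank $d$, the additional error is about $\frac{\Delta}{2d}\lambda\|L^0\|_*$ when $d\gg\Delta\gg1$. We prove that this is optimal, including the constant.

The results concern sparse observations, and the rank bounds are informative when $\Delta/\epsilon\ll n$. We claim no speed-up for fully observed matrices or for general compressive measurements.

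Section 2 recalls the earlier theorem and our tools. Section 3 determines the price of a rank bound and discusses related work. Section 4 presents the algorithm, and Section 5 states its guarantees. The longer proofs are in the appendices.

## 2. Background

We set $D=\mathcal P_\Omega D$, assume $D\ne0$, and delete rows and columns without observations. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|_2$ is the spectral norm. For $v\in\mathbb R^n$ and $W\in\mathbb R^{n\times n}$, we write $v[i]$ and $W[i]$ for the subvector and principal submatrix indexed by the columns observed in row $i$. Running times count real arithmetic operations and random draws. The notation $\tilde O$ hides powers of $\log(|\Omega|/\epsilon\delta)$.

The result that we improve is stated in [1, Theorem 11] as follows.

**Theorem 1 (Shang et al.).** *Let $r=\operatorname{rank}L^0$. The value $f^*$ produced by their algorithm with rank parameter $d$ and tolerance $\varepsilon$ satisfies*
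$$f^0\le f^*\le f^0+c_1\varepsilon_1+mn\varepsilon+(\sqrt{mn}-\lambda)\,\sigma_{d+1}(L^0)\max(r-d,0). \tag{2}$$

Here $c_1\ge mn\|D\|_F/\lambda$, and $\varepsilon_1$ is the spectral distance between two multipliers at termination. No bound on $\varepsilon_1$ that tends to zero is proved. In addition, the proof of [1, Lemma 9] identifies the range of a $d$-column factor with that of an $m\times n$ iterate, whose rank can exceed $d$. Our algorithm is different, and we do not use (2).

We use four published facts.

**(F1)** If $G$ is an $s\times d$ standard Gaussian matrix and $d\ge s+2$, then $\mathbb E(GG^\top)^{-1}=I/(d-s-1)$. This is the inverse Wishart mean, used for randomized low-rank approximation in [6].

**(F2)** On symmetric matrices, $M\mapsto\operatorname{tr}e^M$ is convex and monotone, with gradient $e^M$. It satisfies the Golden–Thompson inequality $\operatorname{tr}e^{M+C}\le\operatorname{tr}(e^Me^C)$ [7].

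**(F3)** For $a>0$ and $0<\beta<1/2$, a polynomial of degree $O\big(\sqrt{\max\{a,\log(1/\beta)\}\log(1/\beta)}\big)$ approximates $e^{-x}$ on $[0,a]$ to within $\beta$ [8].

**(F4)** Consider minimizing a smooth convex function over a product of $n$ closed convex sets. Suppose that its $j$th block gradient is $L_j$-Lipschitz in block $j$, and that it is $\mu$-strongly convex for the norm $(\sum_jL_j\|x_j\|^2)^{1/2}$. After $k$ steps of accelerated proximal coordinate descent, the expected error is at most $2(1-\sqrt\mu/n)^k$ times the initial error. Each step picks a uniformly random block, evaluates that block of the gradient at a linear combination of two stored vectors, and performs one block projection [9].

## 3. Our Factorization Framework

### 3.1. RMC Model

For $\nu>0$, define
$$F_\nu(U,V)=\|\mathcal P_\Omega(D-UV^\top)\|_1+\frac\nu2\big(\|U\|_F^2+\|V\|_F^2\big).$$
Then $F_\nu(U,V)\ge f_\nu(UV^\top)$, with equality for the balanced factors obtained from an SVD [10]. A QR decomposition of $U$, together with $S=\mathcal P_\Omega(D-UV^\top)$, converts a factorization into a feasible point of the orthogonally constrained model of [1].

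For $d\ge\Delta+2$, put
$$\gamma_d=\sqrt{\frac d{d-\Delta-1}}.$$
The next lemma compresses any group of columns without changing the fitted values on $\Omega$.

**Lemma 2.** *Let $U=[U_1,U_2]$ and $V=[V_1,V_2]$, where the first blocks may be empty. Let $\hat V_2=V_2G$, where $G$ has $d\ge\Delta+2$ columns and independent $N(0,\gamma_d/d)$ entries. Almost surely the equation $\mathcal P_\Omega(\hat U_2\hat V_2^\top)=\mathcal P_\Omega(U_2V_2^\top)$ has a solution $\hat U_2$. For the least-norm solution,*
$$\mathbb E\|\hat U_2\|_F^2\le\gamma_d\|U_2\|_F^2,\qquad \mathbb E\|\hat V_2\|_F^2=\gamma_d\|V_2\|_F^2.$$
*Consequently $\mathbb EF_\lambda([U_1,\hat U_2],[V_1,\hat V_2])\le F_{\gamma_d\lambda}(U,V)$. Once $\hat V_2$ and the right-hand side are known, solving the equation costs $O(|\Omega|\Delta d)$.*

The proof is in Appendix A.

### 3.2. The Price of a Rank Bound

Let $f^{(d)}$ be the minimum of $f_\lambda$ over matrices of rank at most $d$.

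**Theorem 3.**

*(a) For $0\le k\le d-\Delta-2$,*
$$f^{(d)}\le f^0+(\gamma_{d-k}-1)\,\lambda\sum_{j>k}\sigma_j(L^0).$$
*In particular, $f^{(d)}\le\gamma_df^0$.*

*(b) Fix $\lambda>0$ and $d\ge\Delta$. The supremum of $f^{(d)}/f^0$ over instances with $\Delta$ observations per row is at least $\sqrt{d/(d-\Delta+1)}$. For $d<\Delta$ it is infinite.*

The proof is in Appendix B. Part (b) shows that guaranteeing the ratio $1+\epsilon$ requires at least $(\Delta-1)/(2\epsilon)$ columns, regardless of running time.

### 3.3. Connections to Existing Approaches

Conditional gradient methods with smoothing [3] add one column per iteration. Given the scale of $\|L^0\|_*$, they solve (1) with error $O(\sqrt{|\Omega|}\,\|L^0\|_*/\sqrt T)$. Our error is $\tilde O(\Delta\lambda\|L^0\|_*/T)$. Garber and Kaplan [4] obtain the rate $1/T$ with low-rank SVDs, under generalized strict complementarity and from a warm start. Garber [11] removes complementarity for smooth problems with quadratic growth. The inexact primal–dual method of [12] has a $1/T$ outer rate, but runs a conditional gradient solver within each step. Fast recovery methods such as [13, 14] assume incoherence and random sampling.

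The closest running time is that of Jambulapati and Tian [5]. Let $\bar\Delta\ge\Delta$ be the largest number of observations in any row or column. Given $\|L^0\|_*$, problem (1) is one of their box–spectraplex games. Their Theorem 2 gives error $\epsilon\lambda\|L^0\|_*$ in time $\tilde O(|\Omega|(\bar\Delta/\lambda\epsilon)^{7/2})$. Up to logarithms, our bound is smaller for all $\epsilon$ if $\lambda\le\Delta^{3/7}$. At the customary scale $\lambda\asymp\bar\Delta^{1/2}$, it is smaller for $\epsilon\le\Delta^{-1/8}$. When $\Delta$ is polylogarithmic, our time is $\tilde O(|\Omega|\epsilon^{-3/2})$.

The Barvinok–Pataki bound [15] gives an exact minimizer of rank $O(\sqrt{|\Omega|})$, which grows with the dimensions. Gaps of order $1/d$ are known for semidefinite programs with a linear objective and diagonal constraints [16, 17]. Theorem 3 obtains this order for a nonsmooth loss.

Several of our ingredients come from earlier work:

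- Eliminating one factor to obtain a convex function of a Gram matrix is used in [18].
- Viewing a conditional gradient method as a game in which one player sees the other's move is due to [19].
- The log-determinant bound on leverage scores is standard in online regression [20].
- Sampling from matrix exponential weights appears in [21, 22].
- Adding a bias to cancel an error term is a device from bandit learning [23].

The new step is to charge the leverage scores of the rows to the exponential weights. This removes every error term of order $\sqrt T$.

## 4. Optimization Algorithm

### 4.1. Formulation

The algorithm takes a penalty $\nu>0$ and tolerances $\epsilon,\delta\in(0,1]$. Put $b=1/\nu$. By homogeneity we may scale $D$ so that $b\|D\|_1=1$, and undo the scaling at the end. Define
$$\mathcal Y=\{Y:\ Y=\mathcal P_\Omega Y,\ \ \|Y\|_\infty\le b,\ \ \|Y_{:j}\|_2\le1\text{ for all }j\}.$$
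Cauchy–Schwarz in each row gives $\|Yx\|^2\le\Delta\sum_{ij}Y_{ij}^2x_j^2$. Hence
$$|\langle D,Y\rangle|\le1,\qquad Y^\top Y\preceq\Delta I\qquad(Y\in\mathcal Y). \tag{3}$$
The support function of an intersection of norm balls is the infimal convolution of the dual norms, so
$$\max_{Y\in\mathcal Y}\langle Q,Y\rangle=\min_{R=\mathcal P_\Omega R}\Big\{b\|\mathcal P_\Omega Q-R\|_1+\sum_j\|R_{:j}\|_2\Big\}. \tag{4}$$
A minimizing $R$ is obtained by clipping each column of $\mathcal P_\Omega Q$. Projection onto $\mathcal Y$ scales and then clips each column. In both cases the one unknown scalar per column is found by sorting.

For $W\succeq0$, let
$$q(t,W,Y)=t\langle D,Y\rangle-\tfrac12\langle Y,YW\rangle,\qquad \phi(t,W)=\max_{Y\in\mathcal Y}q(t,W,Y)\ge0.$$
We call $Y\in\mathcal Y$ *accurate for* $(t,W)$ if
$$\langle tD-YW,\,Y'-Y\rangle\le\delta/8\qquad\text{for all }Y'\in\mathcal Y. \tag{5}$$
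This condition can be tested using (4).

The parameters are
$$\ell=\Big\lceil4\ln\frac{250n}{\epsilon\delta}\Big\rceil,\quad T=\Big\lceil\frac{480\Delta\ell^3}\epsilon\Big\rceil,\quad \eta=\frac1{160\Delta\ell^2},\quad \alpha=1+\frac\epsilon2,\quad \xi=\frac{\delta T}{8n}.$$
Using $\Delta\le n$ and $\ell e^{-\ell/4}\le4/e$, one checks that
$$82\,\ell\Delta e^{-\ell/2}\le\epsilon/2,\qquad 32T/\delta\le2^\ell\xi. \tag{6}$$
By (F3), applied to a shift of $e^{x/2}$, we can fix a polynomial $p$ of degree $O(\ell/\sqrt\epsilon)$ such that
$$|p(x)^2-e^x|\le1/T\qquad\text{on }\mathcal I=[-6\ell/\epsilon,\ \ell+1]. \tag{7}$$

### 4.2. Column Generation Scheme

The state consists of columns $v_1,\dots,v_t\in\mathbb R^n$, a diagonal $\theta_t\in\mathbb R^n$, counters $N_t\in\mathbb Z^n$, row weights $\tau_t\in\mathbb R^m$, and a matrix $Z_t$ supported on $\Omega$. It defines
$$W_t=\operatorname{diag}(\theta_t)+\sum_{s\le t}v_sv_s^\top,\qquad M_t=\eta\big(Z_t^\top\operatorname{diag}(\tau_t)^{-1}Z_t-\alpha tI\big)-\tfrac12\operatorname{diag}(N_t).$$
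Neither matrix is formed in full.

**4.2.1. Updating $Y$.** Compute a multiplier $Y_t$ that is accurate for $(t,W_{t-1})$, and set $Z_t=Z_{t-1}+Y_t$.

**4.2.2. Updating $V$.** Draw a fresh vector $g_t\sim N(0,I_n)$ and set
$$\widetilde M_t=M_{t-1}+\eta(Y_t^\top Y_t-\alpha I),\qquad v_t=\sqrt{\eta\xi}\;p(\widetilde M_t)\,g_t.$$

**4.2.3. Updating the weights.** If $4\ell\Delta v_{t,j}^2>\theta_{t-1,j}$, set $\theta_{t,j}=8\ell\Delta v_{t,j}^2$ and $\chi_{t,j}=1$. Otherwise set $\theta_{t,j}=\theta_{t-1,j}$ and $\chi_{t,j}=0$. Let $N_t=N_{t-1}+\chi_t$. With $W_t^-=W_t-v_tv_t^\top$, compute the leverage scores and the new row weights,
$$\kappa_{t,i}=v_t[i]^\top\,(W_t^-[i])^{-1}\,v_t[i],\qquad \tau_{t,i}=\tau_{t-1,i}+1+4\ell\kappa_{t,i}.$$
Since $W_t^-\succeq\operatorname{diag}(\theta_t)$, these rules ensure
$$\theta_{t,j}\ge4\ell\Delta\max_{s\le t}v_{s,j}^2,\qquad 0\le\kappa_{t,i}\le\frac1{4\ell}. \tag{8}$$

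### 4.3. Output

After $T$ iterations, compute a $Y$ that is accurate for $(T,W_T)$. Let $R$ attain (4) for $Q=D-YW_T/T$, and put $\rho_j=\|R_{:j}\|_2$. Define
$$V^0=T^{-1/2}\big[v_1,\dots,v_T,\ \operatorname{diag}(\theta_T)^{1/2}\big],$$
$$U=\big[YV^0,\ R\operatorname{diag}(\rho)^{-1/2}\big],\qquad V=\big[V^0,\ \operatorname{diag}(\rho)^{1/2}\big], \tag{9}$$
omitting columns with $\rho_j=0$. These factors have $T$ dense columns and at most $2n$ sparse columns. The sparse columns have $O(|\Omega|)$ nonzero entries in total.

> **Algorithm 1. Column generation for RMC.**
>
> **Input:** $D,\Omega,\nu,\epsilon,\delta$.
>
> **Initialize:** $\theta_0=\xi\mathbf 1$, $N_0=0$, $\tau_0=\mathbf 1$, $Z_0=0$.
>
> 1. For $t=1,\dots,T$, perform the updates 4.2.1–4.2.3. If $\operatorname{tr}W_t>32T/\delta$ at the end of an iteration, stop and return zero factors.
> 2. Form $(U,V)$ by (9). Return it if $F_\nu(U,V)\le\|D\|_1$, and return zero factors otherwise.

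## 5. Theoretical Analysis and Applications

### 5.1. Convergence Analysis

We use the nonnegative potentials
$$\Phi_t=\tfrac12\operatorname{tr}W_t+\phi(t,W_t),\qquad \Psi_t=\Phi_t+\tfrac\xi2\operatorname{tr}e^{M_t}.$$
Write $y_{t,i}^\top$ for the rows of $Y_t$, and set
$$H_t=\sum_i\kappa_{t,i}\,y_{t,i}y_{t,i}^\top+40\ell\Delta\operatorname{diag}(\chi_t),\qquad J_t=\alpha I-Y_t^\top Y_t+\ell H_t.$$
The first lemma shows that $H_t$ bounds the second-order cost of adding a column. The second shows that the exponential weights compensate for this cost.

**Lemma 4.** *In every iteration,*
$$\Phi_t-\Phi_{t-1}\le\langle D,Y_t\rangle+\frac\delta8+\frac12v_t^\top\big(I-Y_t^\top Y_t+H_t\big)v_t.$$

**Lemma 5.** *In every iteration, $\|\eta J_t\|_2\le1$ and*
$$\operatorname{tr}e^{M_t}-\operatorname{tr}e^{M_{t-1}}\le-\eta\langle e^{\widetilde M_t},J_t\rangle.$$

**Lemma 6.** *Suppose $\Psi_t\le16T/\delta$. If $t<T$, the spectrum of $\widetilde M_{t+1}$ lies in $\mathcal I$. If $t=T$, then $\|Z_T\|_2\le(1+\epsilon)T$.*

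These lemmas are proved in Appendix C. They give the following two theorems, proved in Appendix D.

**Theorem 7.** *The output of Algorithm 1 satisfies*
$$\mathbb EF_\nu(U,V)\le\min_Lf_{(1+\epsilon)\nu}(L)+\delta\|D\|_1.$$

**Theorem 8 (main theorem).** *Let $D$, $\Omega$ and $\lambda>0$ be arbitrary, let $L^0$ be any minimizer of (1), and let $\epsilon,\delta\in(0,1]$.*

*(a) In expected time $\tilde O(|\Omega|\Delta^2\epsilon^{-3/2})$, Algorithm 1 followed by Lemma 2 produces factors with $O(\Delta\ell^3/\epsilon)$ columns whose value $f^*=f_\lambda(UV^\top)$ satisfies*
$$f^0\le\mathbb Ef^*\le f^0+\epsilon\lambda\|L^0\|_*+\delta\|D\|_1.$$

*(b) For any $d\ge\Delta+2$, with additional time $\tilde O(nd\Delta/\epsilon+|\Omega|\Delta d)$, it produces factors with $d$ columns such that*
$$f^0\le\mathbb Ef^*\le f^0+\Big((1+\epsilon)\sqrt{\tfrac d{d-\Delta-1}}-1\Big)\lambda\|L^0\|_*+\delta\|D\|_1.$$

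*Both upper bounds also hold for $\mathbb EF_\lambda(U,V)$.*

Since $\|\mathcal P_\Omega L\|_1\le\sqrt{|\Omega|}\,\|L\|_*$, we have $f^0\ge\min\{1,\lambda/\sqrt{|\Omega|}\}\|D\|_1$. Taking $\delta=\epsilon\min\{1,\lambda/\sqrt{|\Omega|}\}$ in (a) therefore gives $\mathbb Ef^*\le(1+2\epsilon)f^0$. Because $F_\lambda\ge f^0$, Markov's inequality shows that the best of $k$ independent runs has at most twice the stated error with probability at least $1-2^{-k}$.

By Theorem 3(b), the rank term in (b) is optimal up to replacing $\Delta+1$ by $\Delta-1$. For $\Delta\ge2$, the number of iterations exceeds the worst-case number of columns needed by a factor $O(\ell^3)$.

**Remark.** The rank term in (b) does not vanish at $d=r$. For a unique minimizer, this feature of (2) is recovered by truncation. Let $\hat L$ be the output of (a), and let $\hat L_d$ be its rank-$d$ truncated SVD. Then
$$f_\lambda(\hat L_d)\le f_\lambda(\hat L)+(\sqrt{|\Omega|}-\lambda)\sum_{j>d}\sigma_j(\hat L).$$
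As $\epsilon,\delta\to0$, coercivity and uniqueness give $\hat L\to L^0$ in probability. The right side therefore tends to $f^0+(\sqrt{|\Omega|}-\lambda)\sum_{j>d}\sigma_j(L^0)$. This is at most the right side of (2) with $c_1\varepsilon_1+mn\varepsilon$ deleted. We claim no rate for this limit.

### 5.2. Complexity Analysis

**Lemma 9.** *Algorithm 1 runs in expected time $\tilde O(|\Omega|\Delta^2\epsilon^{-3/2})$.*

*Proof.* A product with $\widetilde M_t$ costs $O(|\Omega|)$, so computing $v_t$ costs $\tilde O(|\Omega|\epsilon^{-1/2})$.

We store each $W_t[i]$ and its inverse, using rank-one updates. There is one update per iteration, and one for each increase of a relevant $\theta_j$. Each increase at least doubles $\theta_j$. By (6) and the stopping test, each coordinate increases at most $\ell+1$ times. The total cost of these updates and of the leverage scores is thus $O(|\Omega|\Delta T)$.

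To find an accurate $Y$, apply (F4) to $-q$ from $Y=0$, with the columns of $Y$ as blocks. The block constants are $L_j=W_{jj}$. By (8),
$$W\succeq\operatorname{diag}(\theta),\qquad W_{jj}\le\Big(1+\frac T{4\ell\Delta}\Big)\theta_j,$$
so we may take $1/\mu=O(\ell^2/\epsilon)$. A step on a column with $k$ observations costs $\tilde O(k\Delta)$. The initial error is at most $T$.

For $Y,Y'\in\mathcal Y$, (3) and the stopping test give $\langle Y'-Y,(Y'-Y)W\rangle\le C:=128\Delta T/\delta$. Suppose $Y$ has objective error $\beta$. Comparing it with $Y+s(Y'-Y)$ bounds the left side of (5) by $\beta/s+sC/2$. With $s=\delta/(8C)$, an error $\beta\le s\delta/16$ therefore suffices.

By Markov's inequality, $\tilde O(n\epsilon^{-1/2})$ steps achieve this error with probability at least $1/2$. We repeat until (5) holds. The expected cost is $\tilde O(|\Omega|\Delta\epsilon^{-1/2})$ for each of the $T+1$ calls. Forming and evaluating (9) costs $\tilde O(|\Omega|T)$. ∎

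### 5.3. Application to Matrix Completion

**Corollary 10.** *Let $c^0$ be the least trace norm of a matrix that agrees with $D$ on $\Omega$. In expected time $\tilde O(|\Omega|\Delta^2\epsilon^{-3/2})$, one can compute, in factored form, an exact completion of rank $\tilde O(\Delta/\epsilon)$ and expected trace norm at most $(1+\epsilon)c^0$.*

*Proof.* Apply Theorem 8(a) with $\lambda=1$ and $\delta=\epsilon/\sqrt{|\Omega|}$. Since $f^0\le c^0$, we get $\mathbb EF_1\le(1+2\epsilon)c^0$. Append the residual $R=\mathcal P_\Omega(D-UV^\top)$ to the factors as in (9). This removes the loss $\|R\|_1$ and adds $\sum_j\|R_{:j}\|_2\le\|R\|_1$ to the penalty. Compress the appended columns to $O(\Delta/\epsilon)$ columns by Lemma 2, and rescale $\epsilon$ by a constant. ∎

## 6. Conclusions

We gave a factorization method for RMC with an explicit suboptimality bound that holds for all data. Its error decreases as $\tilde O(\Delta/T)$ in the number of generated columns. For a prescribed rank, its approximation ratio matches the worst-case lower bound up to a shift of $\Delta$ by two. The results are theoretical, and the constants in Algorithm 1 have not been optimized. We do not prove that the running time is optimal.

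## Appendix A: Proof of Lemma 2

We have $\mathbb EGG^\top=\gamma_dI$, which gives the claim for $\hat V_2$.

Fix a row $i$, and let $u^\top$ be row $i$ of $U_2$. Consider the rows of $V_2$ indexed by the observations in row $i$. Let the columns of $Q$ be an orthonormal basis of their span, which has dimension $s\le\Delta$. The equations for row $i$ are equivalent to $Q^\top G\hat u=Q^\top u$. If $s=0$, take $\hat u=0$. Otherwise $Q^\top G$ is an $s\times d$ Gaussian matrix, and it has full row rank almost surely. By (F1), the least-norm solution satisfies
$$\mathbb E\|\hat u\|^2=\mathbb E\,u^\top Q(Q^\top GG^\top Q)^{-1}Q^\top u=\frac{d\,\|Q^\top u\|^2}{\gamma_d(d-s-1)}\le\gamma_d\|u\|^2.$$
Summing over $i$ gives the claim for $\hat U_2$. The loss is unchanged and $\gamma_d\ge1$, so the bound on $F_\lambda$ follows. A row with $k$ observations is solved in $O(k^2d)$ operations. ∎

## Appendix B: Proof of Theorem 3

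**(a)** Take balanced SVD factors of $L^0$. Keep the first $k$ columns, and compress the others to $d-k$ columns by Lemma 2. The expected increase of $F_\lambda$ is at most $(\gamma_{d-k}-1)\lambda\sum_{j>k}\sigma_j(L^0)$, so some outcome satisfies the bound.

**(b)** Fix $n>\max\{d,\Delta\}$. For each set $A\subset\{1,\dots,n\}$ of size $\Delta$ and each $s\in\{\pm1\}^A$, create $K$ rows that are observed on $A$ with values $s$. Thus $m=K\binom n\Delta2^\Delta$. Taking $L=D$ gives
$$f^0\le\lambda\sqrt n\,\|D\|_F=\lambda\sqrt{mn\Delta}. \tag{10}$$

The value $f^{(d)}$ is the minimum of $F_\lambda$ over factors with $d$ columns. For fixed $V$ this problem separates over rows, so the $K$ copies of a row may share one vector $u_{A,s}$. Write the factors as $m^{-1/4}U$ and $m^{1/4}V$, and let $V_A$ consist of the rows of $V$ indexed by $A$. Then
$$\frac{f^{(d)}}{\lambda\sqrt m}=\min\Big\{\frac{\sqrt m}\lambda\,\mathbb E\|s-V_Au_{A,s}\|_1+\frac12\mathbb E\|u_{A,s}\|^2+\frac12\|V\|_F^2\Big\},$$
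where $(A,s)$ is uniformly distributed.

Let $K\to\infty$. If the lower limit of this quantity is infinite, we are done. Otherwise the minimizers along a subsequence attaining the lower limit have a limit point, and this point satisfies $V_Au_{A,s}=s$ for all $A$ and $s$. Every $V_A$ then has full row rank, which is impossible for $d<\Delta$. For $d\ge\Delta$, we have $\|u_{A,s}\|^2\ge s^\top(V_AV_A^\top)^{-1}s$. Averaging over $s$ and using the arithmetic–geometric mean inequality gives
$$\liminf_{K\to\infty}\frac{f^{(d)}}{\lambda\sqrt m}\ge\Big(\|V\|_F^2\;\mathbb E\operatorname{tr}(V_AV_A^\top)^{-1}\Big)^{1/2}. \tag{11}$$

Now draw $\Delta$ distinct rows of $V$ uniformly, in random order. Let $a_k$ be the squared distance of the $(k+1)$st row from the span of the first $k$. A diagonal entry of an inverse Gram matrix is the reciprocal squared distance of one vector from the span of the others. Hence
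$$\mathbb Ea_0=\frac{\|V\|_F^2}n,\qquad \mathbb Ea_{\Delta-1}^{-1}=\frac{\mathbb E\operatorname{tr}(V_AV_A^\top)^{-1}}\Delta.$$

For $k\le\Delta-2$, condition on the first $k$ rows. Project the other $n-k$ rows onto the orthogonal complement of their span. The projections are nonzero. After normalization, their Gram matrix has trace $n-k$ and rank at most $d-k$. Its squared Frobenius norm is therefore at least $(n-k)^2/(d-k)$, which is Welch's bound [24]. So the angle $\omega$ between the projections of the next two rows drawn satisfies
$$\mathbb E\sin^2\omega\le c_k:=\frac{n-k}{n-k-1}\cdot\frac{d-k-1}{d-k}.$$

The quantity $a_{k+1}$ equals $\sin^2\omega$ times the squared length of the second of these two projections. That squared length has the same distribution as $a_k$. Jensen's inequality gives $\mathbb E\ln a_{k+1}\le\mathbb E\ln a_k+\ln c_k$. Summing over $k$ and applying Jensen's inequality again,
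$$\mathbb Ea_0\cdot\mathbb Ea_{\Delta-1}^{-1}\ge\prod_{k=0}^{\Delta-2}c_k^{-1}=\frac{n-\Delta+1}n\cdot\frac d{d-\Delta+1}.$$
By (10) and (11), the lower limit of $f^{(d)}/f^0$ is at least the square root of this number. Letting $n\to\infty$ completes the proof. ∎

## Appendix C: Proofs of Lemmas 4–6

**Proof of Lemma 4.** Write $v=v_t$, $y_i=y_{t,i}$, $\kappa_i=\kappa_{t,i}$ and $\beta=\sum_j(\theta_{t,j}-\theta_{t-1,j})$. Fix $Y'\in\mathcal Y$, and let $x_i^\top$ be the rows of $Y'-Y_t$.

By definition, $q(t,W_{t-1},Y_t)\le\phi(t-1,W_{t-1})+\langle D,Y_t\rangle$. Expand the quadratic $q(t,W_{t-1},\cdot)$ around $Y_t$, and use (5) and $W_t\succeq W_{t-1}+vv^\top$. This gives
$$q(t,W_t,Y')\le\phi(t-1,W_{t-1})+\langle D,Y_t\rangle+\frac\delta8-\frac12\sum_i\Big[x_i^\top W_{t-1}x_i+(y_i^\top v+x_i^\top v)^2\Big].$$
The columns of $Y'-Y_t$ have norm at most $2$, so
$$\sum_ix_i^\top W_{t-1}x_i\ge\sum_ix_i^\top W_t^-x_i-4\beta.$$
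Since $x_i$ is supported on the observations of row $i$, we have $(x_i^\top v)^2\le\kappa_i\,x_i^\top W_t^-x_i$. Cauchy–Schwarz then yields
$$x_i^\top W_t^-x_i+(y_i^\top v+x_i^\top v)^2\ge\frac{(y_i^\top v)^2}{1+\kappa_i}\ge(1-\kappa_i)(y_i^\top v)^2.$$
Maximize over $Y'$, and add $\frac12\operatorname{tr}(W_t-W_{t-1})=\frac12(\|v\|^2+\beta)$. We obtain
$$\Phi_t-\Phi_{t-1}\le\langle D,Y_t\rangle+\frac\delta8+\frac12\Big[\|v\|^2-\sum_i(1-\kappa_i)(y_i^\top v)^2+5\beta\Big].$$
Finally, $5\beta\le40\ell\Delta\sum_j\chi_{t,j}v_j^2$ by the update rule for $\theta$. ∎

**Proof of Lemma 5.** For vectors $z,y$ and numbers $\tau>0$ and $a\in[0,1]$, Cauchy–Schwarz gives
$$\frac{(z+y)(z+y)^\top}{\tau+1+a}\preceq\frac{zz^\top}\tau+\frac{yy^\top}{1+a}\preceq\frac{zz^\top}\tau+\Big(1-\frac a2\Big)yy^\top.$$
Apply this to each row with $a=4\ell\kappa_{t,i}$, which is at most $1$ by (8). It follows that $M_t\preceq\widetilde M_t-C_t$, where
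$$C_t=2\eta\ell\sum_i\kappa_{t,i}\,y_{t,i}y_{t,i}^\top+\tfrac12\operatorname{diag}(\chi_t)=2\eta\ell H_t.$$
By (3) and (8), $0\preceq C_t\preceq\frac{\eta\Delta+1}2I\preceq I$. Therefore $\|\eta J_t\|_2\le\eta(\alpha+\Delta)+\frac12\le1$.

We also have $e^{-C_t}\preceq I-C_t/2$. Monotonicity and the Golden–Thompson inequality give
$$\operatorname{tr}e^{M_t}\le\operatorname{tr}e^{\widetilde M_t}-\eta\ell\langle e^{\widetilde M_t},H_t\rangle.$$
Convexity, with the tangent taken at $\widetilde M_t$, gives
$$\operatorname{tr}e^{\widetilde M_t}\le\operatorname{tr}e^{M_{t-1}}+\eta\langle e^{\widetilde M_t},Y_t^\top Y_t-\alpha I\rangle.$$
Adding the two inequalities proves the lemma. ∎

**Proof of Lemma 6.** The hypothesis and (6) imply $\operatorname{tr}W_t\le2^\ell\xi$ and $\operatorname{tr}e^{M_t}\le2^\ell$. Hence $M_t\preceq\ell I$. Each increase of $\theta_j$ at least doubles it, so $N_{t,j}\le\ell$. For $t<T$ we conclude that
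$$-(\eta\alpha T+\ell/2)I\preceq\widetilde M_{t+1}\preceq(\ell+\eta\Delta)I.$$
Since $\eta\alpha T+\ell/2\le6\ell/\epsilon$ and $\eta\Delta\le1$, the spectrum lies in $\mathcal I$.

Now let $t=T$. For each $s$ and $i$,
$$\det W_s[i]=(1+\kappa_{s,i})\det W_s^-[i]\ge2^{\kappa_{s,i}}\det W_{s-1}[i].$$
We have $W_0=\xi I$ and $W_T\preceq2^\ell\xi I$, and $W_s[i]$ has order at most $\Delta$. Therefore $\sum_s\kappa_{s,i}\le\Delta\ell$, and
$$\tau_{T,i}\le1+T+4\Delta\ell^2\le(1+\epsilon)T.$$
From $M_T\preceq\ell I$ and $N_{T,j}\le\ell$ we also get
$$Z_T^\top\operatorname{diag}(\tau_T)^{-1}Z_T\preceq\Big(\alpha T+\frac{3\ell}{2\eta}\Big)I=(\alpha T+240\Delta\ell^3)I\preceq(1+\epsilon)T\,I.$$
The last two displays give $Z_T^\top Z_T\preceq(1+\epsilon)^2T^2I$. ∎

## Appendix D: Proofs of Theorems 7 and 8

**Proof of Theorem 7.** Let $t^*$ be the first $t\le T$ with $\Psi_t>16T/\delta$, or $T$ if there is none. Let $\mathcal G$ be the event that there is none. We have $\Psi_0=n\xi=\delta T/8$. Since $\operatorname{tr}W_t\le2\Psi_t$, the algorithm always completes iteration $t^*$, and on $\mathcal G$ it does not stop early.

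*Step 1: expected change of the potential.* Condition on everything up to and including the choice of $Y_t$. This determines whether $t\le t^*$, and we assume that it is. Then $v_t$ is a centered Gaussian vector with covariance $\Sigma_t=\eta\xi\,p(\widetilde M_t)^2$. By Lemma 6 this covariance is bounded, so all the expectations below are finite.

Let $g$ be a standard normal variable, and let $c\in[0,1]$ be any random variable, possibly dependent on $g$. Then $cg^2\le\ell c+(g^2-\ell)_+$ and $\mathbb E(g^2-\ell)_+\le2e^{-\ell/2}$. Hence, for every fixed vector $a$,
$$\mathbb E\big[c\,(a^\top v_t)^2\big]\le\big(\ell\,\mathbb Ec+2e^{-\ell/2}\big)\,a^\top\Sigma_ta.$$
Apply this to the pairs $(c,a)=(\kappa_{t,i},y_{t,i})$ and $(\chi_{t,j},e_j)$. By (3) and (6),
$$\mathbb E\,v_t^\top H_tv_t\le\ell\,\mathbb E\langle\Sigma_t,H_t\rangle+2e^{-\ell/2}(\Delta+40\ell\Delta)\operatorname{tr}\Sigma_t\le\ell\,\mathbb E\langle\Sigma_t,H_t\rangle+\frac\epsilon2\operatorname{tr}\Sigma_t.$$
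Lemmas 4 and 5 now give
$$\mathbb E[\Psi_t-\Psi_{t-1}]\le\langle D,Y_t\rangle+\frac\delta8+\frac\xi2\,\mathbb E\big\langle p(\widetilde M_t)^2-e^{\widetilde M_t},\,\eta J_t\big\rangle.$$
By Lemma 6, (7) and $\|\eta J_t\|_2\le1$, the last term is at most $\xi n/(2T)=\delta/16$. Summing over $t\le t^*$ and using (3),
$$\mathbb E\Psi_{t^*}\le\mathbb E\langle D,Z_{t^*}\rangle+\tfrac38\delta T\le2T. \tag{12}$$
Markov's inequality gives $\Pr(\mathcal G^c)\le\delta/8$.

*Step 2: comparison with the optimum.* Let $\mathrm{opt}=\nu^{-1}\min_Lf_{(1+\epsilon)\nu}(L)\ge0$. On $\mathcal G$, the matrix $Z_T/T$ lies in $\mathcal Y$, and its spectral norm is at most $1+\epsilon$ by Lemma 6. So for every $L$,
$$\langle D,Z_T/T\rangle\le b\|\mathcal P_\Omega(D-L)\|_1+(1+\epsilon)\|L\|_*.$$
Thus $\langle D,Z_{t^*}\rangle\le T\,\mathrm{opt}$ on $\mathcal G$. Off $\mathcal G$ it is at most $T$. By (12),
$$\mathbb E\Psi_{t^*}\le T(\mathrm{opt}+\delta/2).$$

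*Step 3: value of the output.* The factors (9) satisfy $UV^\top=YW_T/T+R$. By (4),
$$\frac{F_\nu(U,V)}\nu=\max_{Y'\in\mathcal Y}\langle Q,Y'\rangle+\frac{\langle Y,YW_T\rangle+\operatorname{tr}W_T}{2T}.$$
By (5), this is at most
$$\frac{q(T,W_T,Y)+\frac12\operatorname{tr}W_T+\delta/8}T\le\frac{\Psi_T}T+\frac\delta8.$$
The returned factors satisfy this bound on $\mathcal G$, and they always satisfy $F_\nu/\nu\le1$. Therefore
$$\mathbb EF_\nu/\nu\le\mathrm{opt}+\frac\delta2+\frac\delta8+\frac\delta8\le\mathrm{opt}+\delta.$$
Multiplying by $\nu=\|D\|_1$ and undoing the scaling proves the theorem. ∎

**Proof of Theorem 8.** The lower bounds hold because $f^0$ is the minimum of (1).

For (b), run Algorithm 1 with $\nu=\gamma_d\lambda$, and compress all columns by Lemma 2. Theorem 7, with $L=L^0$, gives
$$\mathbb EF_\lambda\le f_{(1+\epsilon)\gamma_d\lambda}(L^0)+\delta\|D\|_1=f^0+\big((1+\epsilon)\gamma_d-1\big)\lambda\|L^0\|_*+\delta\|D\|_1.$$
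Forming $VG$ costs $O(nTd)$, and refitting $U$ costs $O(|\Omega|T+|\Omega|\Delta d)$.

For (a), let $d_0=\lceil(\Delta+1)(1+3/\epsilon)\rceil$, so that $\gamma_{d_0}\le1+\epsilon/3$. Run Algorithm 1 with $\nu=\gamma_{d_0}\lambda$ and tolerance $\epsilon/3$. Compress only the sparse columns of (9), to $d_0$ columns. The same calculation applies, and $(1+\epsilon/3)^2\le1+\epsilon$. The result has at most $T+d_0=O(\Delta\ell^3/\epsilon)$ columns, and the compression costs $O(nd_0+|\Omega|\Delta d_0)$. Lemma 9 bounds the remaining time in both parts. ∎
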